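# Polynomial-Time Convergence of Joint Strategy Fictitious Play With Inertia on Affine Congestion Networks

Claude

*Autonomous unpublished manuscript*

***Abstract*—We study how long Joint Strategy Fictitious Play (JSFP) with inertia takes to reach equilibrium when many players share a fixed set of resources. Marden, Arslan, and Shamma proved almost sure convergence, with full or fading memory, and left the rate open. We show that the two versions scale very differently. Consider any congestion game with increasing affine integer costs and no indifference between actions. With full memory and any fixed level of inertia, actual play settles at an exact pure Nash equilibrium in a number of stages polynomial in the number of players. The degree of the polynomial is large, but it does not depend on the network. With fading memory, every fixed choice of discount factor and inertia requires exponentially many stages on some network of two parallel roads. The upper bound rests on a separation effect: a player who keeps revising accumulates an experience different from that of all similar players, and this eventually prevents them from moving together.**

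***Index Terms*—Congestion games, convergence time, fictitious play (FP), joint strategy fictitious play (JSFP).**

## I. Introduction

We consider a large number of drivers who use the same road network every day. Each driver records what every available route would have cost on past days. When another route has a better record than the current one, the driver switches to a best route with probability $\alpha$. This is JSFP with inertia, proposed by Marden, Arslan, and Shamma [1] for games with many players. They proved that it converges almost surely to a pure Nash equilibrium in generalized ordinal potential games without indifference, whether old observations are retained or discounted.

Each stage of JSFP is cheap, but its usefulness in large games also depends on the number of stages. The proofs in [1] wait for long periods in which only one player moves at a time. The authors observed that this suggests an exponential convergence time, that their traffic simulations were much faster, and that the true rate remained to be determined.

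There is good reason to expect slow convergence. Drivers see nearly the same costs, so they tend to favor the same route. A fraction $\alpha$ of them then moves at once, overloads that route, and moves back. Such overreaction is a familiar concern in transportation [2]. For fixed $\alpha$, the chance that inertia holds back a whole herd is exponentially small in its size.

The main objective of this paper is to show that full memory nevertheless breaks up the herd in polynomial time. On any fixed network with increasing affine integer costs and no indifference, $n$ drivers settle at an exact equilibrium in expected time at most $n^{100}+C$. Only $C$ depends on the network and on $\alpha$. The route sets, initial profile, and tie-breaking are arbitrary, and no parameter is tuned to $n$. We have not optimized the exponent. We also show that the fading memory version, which is the one simulated in [1], can need $e^{\Omega(n)}$ days on two roads.

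We now review the closest work. The beliefs of FP converge to equilibrium in potential games [3]. Swenson and Kar [4] obtain a generic asymptotic rate in continuous time, with a constant that depends on the game and the initial condition. Results on the dependence on game size are mainly negative. FP can take exponential time in two-player potential games [5], [6], and doubly exponential time in $n$-player potential games [7]. These constructions use growing action sets or interaction structures. We know of no earlier polynomial bound in the number of players for FP or JSFP with fixed inertia on a general congestion network.

Fast convergence in congestion games is known for other dynamics. These either move one player at a time [8], or use migration probabilities designed to prevent overshooting [9]–[11]. JSFP has neither safeguard, and its potential can increase by order $n^2$ in one day.

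The effect that we exploit has been noticed in other models. In the minority game, Marsili, Challet, and Zecchina [12] found by methods of statistical physics that agents who account for their own impact settle on pure actions. Kleinberg, Piliouras, and Tardos [13] showed that multiplicative updates with small steps select pure equilibria in generic congestion games. For smooth learning by a nonatomic population, by contrast, forgetting can be stabilizing [14].

Our proof borrows three ideas. Claim 6.1 is an approximate version, allowing simultaneous moves, of the improvement principle of Monderer and Sela [15]. The hierarchy of subspaces in Claim 6.2 is in the spirit of boundedness proofs for the perceptron [16]. Claim 6.4 adapts the waiting argument of [1] to a bounded group of players.

Section II defines the process and states the polynomial bound. Section III proves the lower bound for fading memory. Section IV treats tolls and growing networks, and Section V concludes. The main proof is in the Appendix.

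## II. JSFP With Inertia in Affine Congestion Games

### A. Setup

There are $m$ resources, called roads. A route is a set of roads, identified with its indicator vector. Driver $i$ has an arbitrary nonempty route set $Y_i\subseteq\{0,1\}^m$. Drivers with equal route sets have the same *type*.

A profile $x=(x_i)_i$ produces the load vector $\sigma(x):=\sum_i x_i$. Road $r$ costs $c_r(k)$ to each of its $k$ users. The cost to driver $i$ of route $p$, when the others follow $x$, is

$$\ell_i(p,x):=\sum_{r\in p}c_r\big(\sigma_r(x)-x_{i,r}+1\big).$$

A profile $x$ is a pure Nash equilibrium, or simply an *equilibrium*, if every $x_i$ minimizes $\ell_i(\cdot,x)$ over $Y_i$. When one driver changes route, the change in that driver's cost equals the change in Rosenthal's potential [17],

$$\Phi(x):=\sum_r\sum_{k=1}^{\sigma_r(x)}c_r(k).$$

*Assumption 2.1:* There are at most $n$ drivers, and $c_r(k)=a_rk+b_r$ with integers $1\le a_r\le A$ and $|b_r|\le An$.

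The intercepts may thus grow with the population. Rational coefficients are covered by clearing denominators. The next assumption is the one made in [1].

*Assumption 2.2:* For every driver $i$, profile $x$, and distinct $p,q\in Y_i$, we have $\ell_i(p,x)\ne\ell_i(q,x)$.

An arbitrarily small perturbation enforces this for all population sizes at once. Multiply the costs by a large multiple of $2^m$ and add $2^{r-1}$ to $b_r$, for $r=1,\dots,m$. Distinct routes then have distinct costs modulo $2^m$.

### B. JSFP With Inertia

Fix $\alpha\in(0,1)$ and an initial profile $y(0)$. The *score* of route $p$ on day $t$ is

$$S_i(p,t):=\sum_{s=0}^{t-1}\ell_i(p,y(s)).$$

Driver $i$ is *restless* on day $t\ge1$ if $y_i(t-1)$ does not minimize $S_i(\cdot,t)$. Each day has two steps.

1) Each driver selects a *target* $\hat y_i(t)$. A restless driver selects a minimizer of $S_i(\cdot,t)$ by any rule, possibly random or history dependent. Every other driver selects $y_i(t-1)$.
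2) Each driver tosses a fresh independent coin with success probability $\alpha$. On success, $y_i(t)=\hat y_i(t)$. Otherwise, $y_i(t)=y_i(t-1)$.

These are rules JSFP-1 and JSFP-2 of [1] with a common constant $\alpha$. For affine costs, $S_i(p,t)/t$ is also the expected cost against the product of the opponents' empirical frequencies. The process therefore coincides with classical FP with inertia.

### C. Convergence Time

The *settling time* $\tau$ is the first day such that $y(\tau)$ is an equilibrium and $y(t)=y(\tau)$ for all $t\ge\tau$.

*Theorem 2.1:* For every $m$, $A$, and $\alpha\in(0,1)$ there is a constant $C$ with the following property. In every congestion game on $m$ roads satisfying Assumptions 2.1 and 2.2, from every initial profile, JSFP with inertia satisfies

$$\Pr[\tau>n^{100}]\le Ce^{-\sqrt n/C}\qquad\text{and}\qquad \mathbf E[\tau]\le n^{100}+C. \tag{1}$$

The proof, given in the Appendix, has two parts.

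The first part removes the herd. A driver evaluates the current route at its actual load and other routes with one extra vehicle. Using a route therefore gives it a small private advantage. We show that a driver who is often restless drifts away, in these private terms, from every other driver of the same type. On the other hand, the sum of the drivers' best scores, suitably normalized, is almost concave in time. It is thus almost affine on most intervals, and on those intervals similar drivers cannot drift apart. Consequently, nearly all days belong to long periods of constant play with decreasing potentials.

The second part controls the lengths of these periods. With full memory, each improvement could multiply the elapsed time by a constant, which is the source of the lower bounds in [6], [7]. We show that on a fixed network all improvements together multiply it by only a polynomial factor.

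## III. Fading Memory and Persistent Herding

In fading memory JSFP with inertia [1], the scores are replaced by

$$\tilde S_i(p,1)=\ell_i(p,y(0)),\qquad \tilde S_i(p,t+1)=(1-\rho)\tilde S_i(p,t)+\rho\,\ell_i(p,y(t)),$$

where $0<\rho\le1$.

For $0<\theta\le 1/2$, let $G_n(\theta)$ be the game in which $n$ drivers choose between two roads with costs $c_1(k)=2k+b$ and $c_2(k)=2k$. Here $b$ is an odd integer with $|b-2(1-2\theta)n|\le1$. This game satisfies both assumptions with $A=3$, so Theorem 2.1 applies to it.

*Theorem 3.1:* Fading memory JSFP with inertia has the following properties.

(a) For every $\alpha\in(0,1)$ and $\rho\in(0,1]$, there are $\theta,c>0$ such that, for all large $n$, play in $G_n(\theta)$ started with everyone on road 2 satisfies $\Pr[\tau\le e^{cn}]\le e^{-cn}$.

(b) There is an absolute constant $c>0$ such that, whenever $\alpha\ge1/2$ and $\rho n\ge144$, the following holds in $G_n(1/2)$ from some initial profile. With probability at least $1-4e^{-c\rho n}$, the two loads differ by at least $n/10$ on every day $1\le t\le e^{c\rho n}$.

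Thus, for the value $\alpha=1/2$ used in [1], any memory length $1/\rho=o(n/\log n)$ gives superpolynomial settling time.

*Proof:* Write $\bar\alpha=1-\alpha$ and $\bar\rho=1-\rho$. Let $\varphi(t)$ be the fraction of drivers on road 1, and set $\tilde\varphi(1)=\varphi(0)$ and $\tilde\varphi(t+1)=\bar\rho\tilde\varphi(t)+\rho\varphi(t)$.

Every driver's score difference between roads 1 and 2 is within 3 of $4n(\tilde\varphi(t)-\theta)$. Hence everyone targets road 1 if $\tilde\varphi(t)\le\theta-1/n$, and road 2 if $\tilde\varphi(t)\ge\theta+1/n$.

(a) Put $\gamma_k=\alpha\rho\sum_{l=0}^{k-1}\bar\alpha^l\bar\rho^{\,k-1-l}$. Then $\gamma_{k+1}/\gamma_k\to\max\{\bar\alpha,\bar\rho\}\in(0,1)$. For large $K$, the number $\theta=\sqrt{\gamma_{K-1}\gamma_K}$ is therefore below $\alpha/2$ and satisfies, for some $\nu>0$,

$$\min_{1\le k<K}\gamma_k\ge\theta+2\nu,\qquad \Big(1+\frac{\theta}{\alpha\rho}\Big)\gamma_K\le\theta-2\nu .$$

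Take $n\ge1/\nu$. Call day $t$ a *trigger* if $\tilde\varphi(t)\le\theta-\nu$ and $\varphi(t-1)\le\theta$. Day 1 is a trigger.

Suppose that everyone targets road 1 on a trigger day $t$ and road 2 on the next $K-1$ days. If each load equaled its conditional mean, we would have $\varphi(t)\in[\alpha,\alpha+\theta]$ and $\tilde\varphi(t+1)\in[\alpha\rho,\alpha\rho+\theta]$. The subsequent recursion is linear with nonnegative coefficients, so we would have

$$\gamma_k\le\tilde\varphi(t+k)\le\Big(1+\frac{\theta}{\alpha\rho}\Big)\gamma_k,\qquad 1\le k\le K.$$

Daily errors of at most $\nu/K$ in $\varphi$ change these values by at most $\nu$. With such errors, the supposed targets are the actual ones, by induction on $k$. Moreover, $\tilde\varphi(t+K-1)\ge\theta+\nu$ and $\tilde\varphi(t+K)\le\theta-\nu$, which forces $\varphi(t+K-1)<\theta$. So $t+K$ is another trigger.

The profile changes on every trigger day, since $\varphi(t)\ge\alpha-\nu>\theta$. By Hoeffding's inequality, a daily error above $\nu/K$ has probability at most $2e^{-2n\nu^2/K^2}$. A union bound proves (a).

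(b) Put $z=2\varphi-1$ and $\tilde z=2\tilde\varphi-1$. Consider the auxiliary process, driven by the same coins, in which everyone targets road 2 on odd days and road 1 on even days. Let

$$\zeta=\frac{\alpha}{2-\alpha}\ge\frac13,\qquad \mu=\frac{\rho\zeta}{2-\rho}\ge\frac\rho6 .$$

Starting from $z(0)=z_0$, we have $\mathbf Ez(t)=(-1)^t\zeta-(\zeta-z_0)\bar\alpha^t$ and $\mathbf E\tilde z(t+1)=(-1)^t\mu+r_t$, where

$$r_0=z_0-\mu,\qquad r_t=\bar\rho\, r_{t-1}-\rho(\zeta-z_0)\bar\alpha^t .$$

Note that $\rho(\zeta-\mu)=2\bar\rho\mu$. Thus $r_1\le0$ for $z_0=\mu$, and $r_1\ge2\bar\rho^2\mu$ for $z_0=\zeta$. Choose $z_0\in[\mu,\zeta]$ with $r_1=\bar\rho^2\mu/2$.

The term subtracted in the recursion lies in $[0,2^{1-t}\bar\rho\mu]$. It follows that $r_2\ge(\bar\rho^3-\bar\rho)\mu/2\ge-\mu/4$, and that $-3\mu/4\le r_t\le\mu/2$ for all $t\ge1$. Therefore

$$(-1)^t\,\mathbf E\tilde z(t+1)\ge\mu/4\quad(t\ge0),\qquad |\mathbf Ez(t)|\ge1/6\quad(t\ge1).$$

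Rounding $z_0$ to an attainable value changes these means by at most $1/n$.

By Hoeffding's lemma, the daily innovations of $z$ are conditionally sub-Gaussian with variance parameter $1/n$. An innovation of age $j$ enters $z(t)$ with weight $\bar\alpha^j$. It enters $\tilde z(t+1)$ with weight $w_j=\rho\sum_{l=0}^j\bar\alpha^l\bar\rho^{\,j-l}$. Since $w_j\le2\rho$ and $\sum_jw_j\le2$, we have $\sum_jw_j^2\le4\rho$.

Hence, for an absolute $c>0$, on each day we have $|\tilde z-\mathbf E\tilde z|\le\mu/8$ and $|z-\mathbf Ez|\le1/20$, except with probability $4e^{-2c\rho n}$. While these bounds hold, $|z(t)|\ge1/10$ for $t\ge1$, and

$$(-1)^t\tilde z(t+1)\ge\mu/8-1/n\ge2/n.$$

The actual process then coincides with the auxiliary one. A union bound completes the proof. □

## IV. Tolls and Growing Networks

### A. Minimizing the Total Congestion

The tolls of [1] charge $(k-1)[c_r(k)-c_r(k-1)]$ for road $r$ at load $k$. They turn $a_rk+b_r$ into $2a_rk+b_r-a_r$, which is again affine.

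*Proposition 4.1:* Suppose that each driver may choose any one of $m$ parallel roads, that Assumption 2.1 holds, and that the tolled game satisfies Assumption 2.2. Then JSFP with inertia in the tolled game settles, within the bounds (1), at an exact minimizer of the total congestion $\sum_r\sigma_rc_r(\sigma_r)$.

*Proof:* The total congestion is a potential of the tolled game [1, Prop. 4.1], so its minimizers are equilibria, and they are strict by Assumption 2.2. On parallel roads with nondecreasing costs, the existence of a strict equilibrium implies that all equilibria have the same loads [1, Prop. 4.2]. Apply Theorem 2.1 with $2A$ in place of $A$. □

### B. Dependence on the Network

The settling time cannot also be polynomial in the number of roads.

*Proposition 4.2:* There is a game with $n$ drivers, $n+1$ roads, and $A=3$, satisfying both assumptions, in which $\tau\ge3^{n-1}$ from some initial profile.

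*Proof:* Let $c_r(k)=3k+r$ for $r=0,\dots,n$. Driver $i$ chooses between roads $i-1$ and $i$, and starts on road $i$. The two costs differ modulo 3. In the unique equilibrium, every driver $i$ uses road $i-1$.

Let $t_i\ge1$ be the first day on which driver $i$ does so. By downward induction on $i$, driver $i$ is alone on road $i$ before day $t_i$. For $i\ge2$, road $i-1$ costs this driver 2 more than road $i$ before day $t_{i-1}$, and at most 1 less from then until day $t_i$. Hence $t_i>3t_{i-1}$. □

## V. Conclusion

On a fixed affine network, JSFP with inertia and full memory reaches an exact equilibrium in time polynomial in the number of drivers. Any fixed rate of forgetting can destroy this property. The fading memory version has the simpler convergence proof in [1], but it is the version that fails to scale.

The upper bound is qualitative. The exponent 100 is presumably far from the truth, and our constant grows very rapidly with $m$. The proof also uses affine costs in an essential way. The optimal exponent and the case of nonlinear costs, including the quadratic costs simulated in [1], remain open.

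## Appendix

### A. Proof of Theorem 2.1

Set $T=n^{100}$. Constants, including those in $O(\cdot)$ and $\lesssim$, depend only on $m,A,\alpha$. We may assume that $n$ is large. An *interval* $J=[t_1,t_2)$ is a set of consecutive days in $[0,T)$.

*With high probability* means with probability at least $1-Ce^{-\sqrt n/C}$. This notion is preserved under polynomially many intersections. Once an event has been shown to have high probability, later pathwise statements are made on that event.

We begin with five observations.

1) Give $\mathbb R^m$ the inner product $\langle u,w\rangle=\sum_ra_ru_rw_r$ and the corresponding norm $|\cdot|$. Put $\beta_r=\frac12+b_r/a_r$ and $f(\sigma)=\frac12|\sigma|^2+\langle\beta,\sigma\rangle$. Then $\Phi(x)=f(\sigma(x))$ is an integer of size $O(n^2)$, and
$$\ell_i(p,x)=\langle p,\ \sigma(x)+\beta+\tfrac12\mathbf 1-x_i\rangle=O(n).\tag{2}$$

2) Define the *gaps* $\Gamma_i(p,t)=S_i(p,t)-\min_qS_i(q,t)$ and $\Gamma(x,t)=\sum_i\Gamma_i(x_i,t)$. Each $\Gamma_i(p,\cdot)$ changes by $O(n)$ per day. For drivers $i,j$ of the same type, let $D_{ij}(t)=\sum_{s<t}(y_i(s)-y_j(s))$. By (2), for $p,q\in Y_i$,
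$$\langle D_{ij}(t),p-q\rangle=\Gamma_j(p,t)-\Gamma_j(q,t)-\Gamma_i(p,t)+\Gamma_i(q,t).\tag{3}$$

3) Define the symmetric function
$$E(x,z)=\langle\sigma(x),\sigma(z)\rangle+\langle\beta,\sigma(x)+\sigma(z)\rangle+\tfrac12\sum_i|x_i-z_i|^2.\tag{4}$$
Then $E(x,x)=2\Phi(x)$. Since $|p|^2=\langle p,\mathbf1\rangle$ for every route, $E(x,z)-\sum_i\ell_i(x_i,z)$ does not depend on $x$. Hence $H(t):=\min_x\sum_{s<t}E(x,y(s))$ satisfies
$$\sum_{s<t}E(x,y(s))=H(t)+\Gamma(x,t).\tag{5}$$
The increments of $H$ are $O(n^2)$.

4) Let $\varepsilon(t)=\Gamma(y(t),t)+\Gamma(y(t),t+1)$. Day $t$ is *calm* if $\varepsilon(t)=0$. In that case $y(t+1)=y(t)$ and $H(t+1)-H(t)=2\Phi(y(t))$. A *run* is an interval of calm days, so it has a single profile. A day is *busy* if some driver is restless. If neither $t$ nor $t+1$ is busy, then $t$ is calm.

5) With high probability, no driver's coin fails $\lceil\sqrt n\rceil$ times in a row up to day $T$. Every route in use then had gap zero at most $\lceil\sqrt n\rceil$ days earlier. Therefore $\varepsilon(t)\le\bar\varepsilon$ for $t<T$, where $\bar\varepsilon$ is a constant multiple of $n^{5/2}$.

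For $\eta\ge n^3$, call $J=[t_1,t_2)$ *$\eta$-flat* if $H$ is within $\eta$ of an affine function on $[t_1,t_2]$. Let $\hat H$ be the least concave majorant of $H$ on $[0,T]$.

*Claim 6.1:* We have $0\le\hat H-H\lesssim n^{5/2}\log n$. Moreover, if $J$ is $\eta$-flat, then

$$\sum_{s\in J}\Gamma(y(s),t)\lesssim\eta|J|\qquad\text{for all }t\in[t_1,t_2].\tag{6}$$

*Proof:* For any interval $J$, the sums of $E(y(s),y(s'))$ over $s'<s$ and over $s'>s$, with $s,s'\in J$, are equal. Expressing both by (5) gives

$$\sum_{s\in J}\big[\Gamma(y(s),t_1)+\Gamma(y(s),t_2)\big]=\sum_{t_1<s<t_2}\big[2H(s)-H(t_1)-H(t_2)\big]+\sum_{s\in J}\varepsilon(s).\tag{7}$$

Adding an affine function to $H$ leaves the right side unchanged. Applying (7) to $[t_1,t)$ and $[t,t_2)$ proves (6).

For the first assertion, let $h$ be a chord of $H$ minus $H$, and suppose that $h(s_0)>0$ at a point under the chord. For $0\le\lambda<h(s_0)$, let $I_\lambda$ be the maximal set of consecutive integers around $s_0$ on which $h>\lambda$. Apply (7) with $t_1,t_2$ the two neighbors of $I_\lambda$. Its left side is nonnegative, so

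$$\sum_{s\in I_\lambda}(h(s)-\lambda)\le\bar\varepsilon|I_\lambda|.$$

Thus raising $\lambda$ by $2\bar\varepsilon$ at least halves $|I_\lambda|$. Consequently $h(s_0)\le2\bar\varepsilon(1+\log_2T)$. Since $\hat H$ is the upper envelope of $H$ and its chords, the assertion follows. □

We next construct a function that measures the separation of two drivers. Let $\mathcal U=\{-1,0,1\}^m\setminus\{0\}$. This set contains every difference of distinct routes.

*Claim 6.2:* There are an $O(1)$-Lipschitz function $\psi:\mathbb R^m\to\mathbb R$ and a map $\pi:\mathbb R^m\to\mathbb R^m$ such that, for all $w,h\in\mathbb R^m$ and $u\in\mathcal U$:

(a) $\langle\pi(w),u\rangle=\langle w,u\rangle$ if $|\langle w,u\rangle|<1$, and $\langle\pi(w),u\rangle\ge1$ if $\langle w,u\rangle\ge1$.

(b) $\psi(w+h)\ge\psi(w)+\langle\pi(w),h\rangle$. If $|\langle w,u\rangle|+|\langle h,u\rangle|<1$, the term $\langle h,u\rangle^2/(2|u|^2)$ may be added on the right.

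*Proof:* Let $\mathcal F$ be the finite family of subspaces spanned by subsets of $\mathcal U$, including $\{0\}$. Let $\omega>0$ be the least value of $\operatorname{dist}(u,F)$ with $F\in\mathcal F$ and $u\in\mathcal U\setminus F$. Let $\Omega=\max_{u\in\mathcal U}|u|$. Define $0=\varrho_0<\dots<\varrho_m$ by

$$\omega\sqrt{\varrho_{k+1}^2-\varrho_k^2}=1+\Omega\varrho_k,$$

and set

$$Z=\{\xi:\operatorname{dist}(\xi,F)^2\le\varrho_m^2-\varrho_{\dim F}^2\ \text{ for all proper }F\in\mathcal F\}.$$

This set is convex, has 0 in its interior, and lies in the ball of radius $\varrho_m$. The defining inequality also holds trivially for $F=\mathbb R^m$.

Suppose that the constraint for a proper $F$ of dimension $k$ is tight at $\xi\in Z$, and let $u\in\mathcal U\setminus F$. Write $\xi^F$ for the component of $\xi$ orthogonal to $F$. The constraint for $\{0\}$ gives $|\xi-\xi^F|\le\varrho_k$. Also,

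$$\operatorname{dist}(\xi,F+\mathbb Ru)^2=|\xi^F|^2-\frac{\langle\xi^F,u\rangle^2}{\operatorname{dist}(u,F)^2},$$

so the constraint for $F+\mathbb Ru$ gives $|\langle\xi^F,u\rangle|\ge1+\Omega\varrho_k$. Therefore

$$|\langle\xi,u\rangle|\ge1,\quad\text{and }\langle\xi,u\rangle\text{ has the sign of }\langle\xi^F,u\rangle.\tag{8}$$

Define $\psi(w)=\max_{\xi\in Z}\big(\langle\xi,w\rangle-\frac12|\xi|^2\big)$, and let $\xi=\pi(w)$ be the maximizer. The function $\psi$ is $\varrho_m$-Lipschitz. By the optimality conditions, $w-\xi$ is a nonnegative combination of the vectors $\xi^F$ for tight constraints.

By (8), $\langle w-\xi,u\rangle=0$ when $|\langle\xi,u\rangle|<1$. Otherwise $\langle w-\xi,u\rangle$ is zero or has the sign of $\langle\xi,u\rangle$. This proves (a).

The first part of (b) follows by using $\xi$ in the maximum that defines $\psi(w+h)$. For the second part, put $\xi'=\xi+\langle h,u\rangle u/|u|^2$. Along the segment from $\xi$ to $\xi'$ we have $|\langle\cdot,u\rangle|<1$. Constraints with $u\in F$ are unaffected along this segment, and by (8) no other constraint can become tight. Hence $\xi'\in Z$. Using $\xi'$ in the maximum, together with $\langle w-\xi,u\rangle=0$, gives the additional term. □

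Let $R_i(J)$ be the number of days in $J$ on which driver $i$ is restless.

*Claim 6.3:* With high probability, for every interval $J$ and all distinct drivers $i,j$ of the same type,

$$R_i(J)\lesssim n^{3/2}\Big(|D_{ij}(t_2)-D_{ij}(t_1)|+\sqrt{n|J|}\Big).$$

*Proof:* Let $\kappa=(1-\alpha)/\alpha$, and let $L$ be a sufficiently large constant multiple of $n$. For $t\ge1$, define

$$M(t)=D_{ij}(t)+\kappa\big(y_i(t-1)-y_j(t-1)\big),\qquad\Psi(t)=L\,\psi(M(t)/L).$$

Condition on the past and on the targets of day $t$. Write

$$w=y_i(t-1)-y_j(t-1),\qquad u=\hat y_i(t)-\hat y_j(t),\qquad\delta_k=\hat y_k(t)-y_k(t-1).$$

If $\chi_i,\chi_j\in\{0,1\}$ are the two coins, then

$$h:=M(t+1)-M(t)=w+(\chi_i\delta_i-\chi_j\delta_j)/\alpha .$$

So $h=O(1)$ and $\mathbf Eh=u$. For every unit vector $\nu$,

$$\mathbf E\langle h,\nu\rangle^2=\langle u,\nu\rangle^2+\kappa\big(\langle\delta_i,\nu\rangle^2+\langle\delta_j,\nu\rangle^2\big).\tag{9}$$

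Targets have gap zero, so (3) gives $\langle D_{ij}(t),u\rangle\ge0$. Hence $\langle M(t),u\rangle\ge\kappa\langle w,u\rangle>-L/2$. We bound the drift $\Delta(t)=\mathbf E[\Psi(t+1)-\Psi(t)]$ in three cases.

*Case 1: $u\ne0$ and $\langle M(t),u\rangle>L/2$.* Claim 6.2 gives $\Delta(t)\ge1/2$.

*Case 2: $u\ne0$ and $|\langle M(t),u\rangle|\le L/2$.* Use Claim 6.2 with its additional term, and (9) with $\nu=u/|u|$. Since $\delta_i-\delta_j=u-w$,

$$2L\Delta(t)\ge2\kappa\langle w,u\rangle+|u|^2+\frac\kappa2\langle u-w,\nu\rangle^2=|u|^2+\frac\kappa2\langle u+w,\nu\rangle^2\ge1 .$$

*Case 3: $u=0$.* Claim 6.2(b) gives $\Delta(t)\ge0$.

Set $\hat y(0)=y(0)$. Call $t$ an *onset* if $i$ is restless on day $t$ and $y_i(t-1)=\hat y_i(t-1)$. We show that each onset $t\ge2$ gives drift $\gtrsim1/n$ on day $t-1$ or day $t$.

If the two drivers' targets differ on either day, Case 1 or Case 2 applies. Otherwise both target some $p$ on day $t-1$ and some $q\ne p$ on day $t$, and $\delta_i=q-p$. All four gaps in (3) are then $O(n)$, so $|\langle M(t),\delta_i\rangle|\le L/2$ by the choice of $L$. Claim 6.2(b) in the direction $\delta_i$, together with (9), gives $\Delta(t)\ge\kappa/(2L)$.

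The increments of $\Psi$ are bounded. By Azuma's inequality, with high probability every interval with $t_1\ge1$ satisfies

$$\sum_{t\in J}\Delta(t)\le\Psi(t_2)-\Psi(t_1)+\sqrt{n|J|}\lesssim|D_{ij}(t_2)-D_{ij}(t_1)|+\sqrt{n|J|}.$$

The number of onsets in $J$ is at most $O(n)$ times the right side. A restless day that is not an onset follows a restless day with a failed coin. By observation 5, $R_i(J)\lesssim\sqrt n\,(1+\#\{\text{onsets in }J\})$. Including day 0 changes only the constants. □

Let $K_0=4^{2^m}$. The next claim says that a group of at most $K_0$ drivers cannot keep the process busy for long.

*Claim 6.4:* There is a constant $B$ such that, with high probability, any $B\lceil\sqrt n\rceil$ successive busy days in $[0,T)$ involve more than $K_0$ distinct restless drivers.

*Proof:* Choose an integer constant $C_1$ such that changing the routes of $K_0$ drivers changes any difference $\ell_i(q,x)-\ell_i(p,x)$ by at most $C_1$. Let $Q=C_1+2$, $K_1=2^{mK_0}$, and $B=Q^{K_1}$.

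Starting from any stopping time, number the busy days $1,2,\dots$. Prescribe the following coin outcomes on the first $B$ of them, for as long as at most $K_0$ distinct drivers have been restless:

- On busy day 1, all restless drivers move.
- On busy days $Q,Q^2,\dots,Q^{K_1}$, only the restless driver of least index moves.
- On the other busy days, nobody moves.

The prescription is followed with conditional probability at least $p_0=\min\{\alpha,1-\alpha\}^{K_0B}$. Suppose that it is followed and that $B$ busy days occur with at most $K_0$ distinct restless drivers. We derive a contradiction.

Let $s$ and $t$ be the dates of busy days $Q^{k-1}$ and $Q^k$. The profile is a constant $x$ on $[s,t)$, and on day $t$ a driver $i$ moves from $p$ to $q$. Let $t'<t$ be the last day with $\Gamma_i(y_i(t'),t')=0$. It is no earlier than busy day 1. Moreover, $y_i(t')=p$, all days in $(t',t]$ are busy, and

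$$\sum_{v=t'}^{t-1}\big[\ell_i(q,y(v))-\ell_i(p,y(v))\big]<0 .$$

Suppose that $\ell_i(q,x)-\ell_i(p,x)\ge1$. Then $t'<s$. The sum has $Q^k-Q^{k-1}$ terms with $v\ge s$, each at least 1. It has at most $Q^{k-1}$ other terms, each at least $-C_1$. So the sum is positive, which is impossible.

By integrality and Assumption 2.2, the move therefore lowers $\Phi$. The $K_1$ single moves produce $K_1+1$ distinct profiles. But $K_0$ drivers can produce at most $K_1$ profiles, a contradiction.

Thus the conditional probability of $B$ further busy days involving at most $K_0$ drivers is at most $1-p_0$. Iterate $\lceil\sqrt n\rceil$ times and take a union bound over starting days. □

The rest of the argument is deterministic. Let $\operatorname{Ham}(x,z)$ be the number of drivers with $x_i\ne z_i$.

*Claim 6.5:* Let $J$ be $\eta$-flat, and let $X$ be the number of its days that are not calm.

(a) $X\lesssim n^3\sqrt{\eta|J|}$.

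(b) If $I\subseteq J$ is a run with profile $z$, then $\sum_{s\in J}\operatorname{Ham}(y(s),z)\lesssim\eta|J|/|I|$.

(c) A single run, possibly empty, covers all but $O(n\eta(X+1))$ days of $J$.

*Proof:* (a) Put $\vartheta=\sqrt{\eta|J|}$. Let $F_i$ be the set of routes that driver $i$ uses on at least $\vartheta$ days of $J$. By (6), these routes have gaps $O(\vartheta)$ at $t_1$ and $t_2$.

Suppose that $(Y_i,F_i)=(Y_j,F_j)$ for some $j\ne i$. Let $F$ be the span of the differences of routes in $F_i$. By (3), the projection of $D_{ij}(t_2)-D_{ij}(t_1)$ onto $F$ is $O(\vartheta)$. Its orthogonal component is also $O(\vartheta)$, because $y_i(s)-y_j(s)\in F$ on all but $O(\vartheta)$ days of $J$. Claim 6.3 now gives $R_i(J)\lesssim n^{3/2}\vartheta$.

At most $K_0$ drivers share their pair $(Y_i,F_i)$ with nobody. By Claim 6.4, each group of $B\lceil\sqrt n\rceil$ successive busy days includes a restless day of one of the remaining drivers. Hence $J$ has $O(\sqrt n\cdot n\cdot n^{3/2}\vartheta)$ busy days. Observation 4 gives (a).

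(b) Let $I=[s_1,s_2)$. The profile $z$ has gap zero at both $s_1$ and $s_2$. Thus, for $p\ne z_i$,

$$|\Gamma_i(p,s_2)-\Gamma_i(p,s_1)|=|I|\,|\ell_i(p,z)-\ell_i(z_i,z)|\ge|I| .$$

It follows that $|I|\operatorname{Ham}(x,z)\le\Gamma(x,s_1)+\Gamma(x,s_2)$ for every $x$. Sum over $x=y(s)$ and use (6).

(c) We may assume $X<|J|/2$. Some run then has length at least $|J|/(2(X+1))$. Let $z$ be its profile. By (b), all but $N=O(\eta(X+1))$ days of $J$ are calm with profile $z$. Let $[s_1,s_2)$ be the maximal run in $J$ starting at the first such day. Then $s_1-t_1\le N$.

If $s_2<t_2$, then $y(s_2)=z$ and $\Gamma(z,s_2)=0<\Gamma(z,s_2+1)$. So there are $i$ and $q$ with

$$S_i(q,s_2+1)<S_i(z_i,s_2+1),\qquad \ell_i(q,z)\le\ell_i(z_i,z)-1.$$

The difference $S_i(q,\cdot)-S_i(z_i,\cdot)$ falls by at least 1 on every later day with profile $z$. It rises by $O(n)$ on each of at most $N$ other days of $J$. It is therefore negative throughout the part of $J$ beyond $s_2+O(nN)$. No day there is calm with profile $z$, so $t_2-s_2\lesssim nN$. □

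*Claim 6.6:* There are disjoint runs, called *plateaus*, whose potentials strictly decrease in time and which cover all but $O(n^{78})$ days of $[0,T)$.

*Proof:* Divide $[0,T)$ into blocks of length $n^{18}$. The slope of $\hat H$ is nonincreasing and has total variation $O(n^2)$. On all but $O(n^{17})$ triples of consecutive blocks, it varies by at most $n^{-15}$.

By Claim 6.1, such a triple is $O(n^3)$-flat. By Claim 6.5(a), it has $O(n^{13.5})$ days that are not calm. By Claim 6.5(c), one run covers all but $O(n^{17.5})$ of its days, so its middle block is entirely calm. In total, only $O(n^{35})$ days of $[0,T)$ are not calm.

Call a maximal run *long* if its length is at least $n^3$. Long runs cover all but $O(n^{38})$ days. On a long run with profile $z$, the average slope of $\hat H$ is $2\Phi(z)+o(1)$, by Claim 6.1. Since $\hat H$ is concave and $\Phi$ is an integer, the potentials of long runs are nonincreasing.

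For each of the $O(n^2)$ potential values that occur, take the smallest interval containing all long runs with that value. These intervals are disjoint. On each, the increments of $H$ are equal except on $O(n^{38})$ days, so the interval is $O(n^{40})$-flat. By Claim 6.5(c), one run covers all but $O(n\cdot n^{40}\cdot n^{35})=O(n^{76})$ of its days.

Keep this run if its length is at least $n^3$, in which case it has the given potential. The runs kept are the plateaus. □

It remains to bound how long nonequilibrium plateaus can last. Let $\sigma^*$ minimize $f$ over the polytope $\sum_i\operatorname{conv}Y_i$, and put $f^*=f(\sigma^*)$ and $g=\sigma^*+\beta$. On this polytope,

$$f(\sigma)-f^*=\tfrac12|\sigma-\sigma^*|^2+\langle g,\sigma-\sigma^*\rangle,\qquad\langle g,\sigma-\sigma^*\rangle\ge0 .\tag{10}$$

Let $e(t)$ be the value of $\Phi-f^*$ on the last plateau that begins by day $t$, or on the first plateau if none has begun. Then $e$ is nonincreasing, its jumps are integers, and $0\le e\lesssim n^2$.

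The *drop* of $J$ is $d(J)=e(t_1)-e(t_2)$. The interval $J$ meets at most $d(J)+1$ plateaus, and

$$J\text{ is }O\big(|J|\,d(J)+n^{80}\big)\text{-flat}.\tag{11}$$

For intervals $I,I'$, let $\operatorname{Ham}(I,I')$ be the average of $\operatorname{Ham}(y(s),y(s'))$ over $s\in I$ and $s'\in I'$. These averages satisfy the triangle inequality.

*Claim 6.7:* If $|J|\ge n^{86}$ and $d=d(J)$, then $\operatorname{Ham}(J,J)\lesssim1+d+d^2/\log n$.

*Proof:* Cut $J$ by a grid whose spacing $\lambda$ is a power of two in $[|J|/n^2,|J|/n]$. Let $I_1,I_2,\dots$ be the complete cells, with drops $d_1,d_2,\dots$.

Of two adjacent cells, the one with the smaller drop contains a run of length at least $\lambda/(2(1+\min\{d_k,d_{k+1}\}))$. Apply Claim 6.5(b) and (11) to the union of the two cells. Since $\lambda\ge n^{84}$, this gives

$$\operatorname{Ham}(I_k,I_{k+1})\lesssim d_k+d_{k+1}+d_kd_{k+1}+n^{-2}.$$

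There are at most $n^2$ complete cells. The incomplete cells form a fraction at most $2/n$ of $J$, and $\operatorname{Ham}\le n$. By the triangle inequality,

$$\operatorname{Ham}(J,J)\lesssim1+d+\sum_kd_kd_{k+1}.$$

We now choose the grid. Place $e(t)-e(t+1)$ unit masses on each day $t\in J$, and shift the grid uniformly at random. Two masses at distance $r$ fall into adjacent cells with probability at most $r/\lambda$, and with probability zero if $r\ge2\lambda$. Summed over all powers of two $\lambda$, these probabilities total at most 4.

There are at most $d^2/2$ pairs of masses and at least $\log_2n-1$ admissible spacings. Some spacing and shift therefore give $\sum_kd_kd_{k+1}\lesssim d^2/\log n$. □

Define the accumulated imbalance $V(t)=\sum_{s<t}(\sigma(y(s))-\sigma^*)$. Then $|V(t)|\lesssim nt$, and (2) gives

$$S_i(p,t)=\langle p,V(t)+tg\rangle+O(t).\tag{12}$$

*Claim 6.8:* There is a constant $C_2$ such that, if $|J|\ge n^{86}$ and $d=d(J)$, then

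$$\begin{aligned}|V(t_2)|^2-|V(t_1)|^2\le{}& C_2|J|\,t_2\big(1+\sqrt{e(t_1)}\big)+C_2|J|^2(1+d)\\&-2|J|^2\Big[e(t_2)-C_2\Big(1+d+\frac{d^2}{\log n}\Big)\Big]^+ .\end{aligned}$$

*Proof:* Let $\bar\sigma$ be the average load on $J$, and let $P=V(t_2)+t_2g$. Expanding the square and using (10) and $t_2\ge|J|$ gives

$$|V(t_2)|^2-|V(t_1)|^2\le2|J|\langle P,\bar\sigma-\sigma^*\rangle-2|J|^2\big(f(\bar\sigma)-f^*\big).\tag{13}$$

For the first term we use Hoffman's bound [18]: the distance from a point to a nonempty polyhedron is at most a constant times the violation of its defining inequalities, where the constant depends only on their coefficient matrix.

Apply this to the nonnegative flows, indexed by type and route, that have the given number of drivers of each type and total load $\sigma^*$. The matrix depends only on $m$. It follows that any profile $x$ can be changed into a mixed profile of expected load $\sigma^*$ by moving total probability $O(|\sigma(x)-\sigma^*|)$. This change lowers the sum of the scores at $t_2$ by at most $\Gamma(x,t_2)$. By (12),

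$$\langle P,\sigma(x)-\sigma^*\rangle\le\Gamma(x,t_2)+O\big(t_2|\sigma(x)-\sigma^*|\big).$$

Sum over $x=y(s)$, $s\in J$. By (6) and (11), the gaps total $O(|J|^2(1+d))$. By (10), $|\sigma(y(s))-\sigma^*|\le\sqrt{2e(t_1)}$ on plateau days. On the other days these norms total $O(n^{79})$. This yields the first two terms in the claim.

For the last term, let $\bar E$ be the average of $E(y(s),y(s'))$ over $s,s'\in J$. By (4),

$$\bar E=2f(\bar\sigma)+O(\operatorname{Ham}(J,J)).$$

By (5), (6), and (11),

$$\bar E=\frac{H(t_2)-H(t_1)}{|J|}+O(1+d)\ge2\big(f^*+e(t_2)\big)-O(1+d).$$

Claim 6.7 now gives $f(\bar\sigma)-f^*\ge e(t_2)-O(1+d+d^2/\log n)$. We also have $f(\bar\sigma)\ge f^*$. Substitute these bounds into (13). □

*Proof of Theorem 2.1:* We first show that $e$ falls below a constant by day $n^{93}$. Put $U(t)=|V(t)|^2/t^2$. Let $n^{88}\le t\le T/2$, and suppose that $e(t)\ge C_0$, where $C_0\ge1$ is a constant chosen below.

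Divide $[t,2t)$ into $N=O(n)$ intervals $J$ with lengths between $t/(2N)$ and $2t/N$. Summing Claim 6.8 gives

$$\begin{aligned}4U(2t)-U(t)\le{}& O\Big(\sqrt{e(t)}+\frac{e(t)}{N^2}\Big)\\&-\frac1{2N^2}\sum_J\Big[e(2t)-C_2\Big(1+d(J)+\frac{d(J)^2}{\log n}\Big)\Big]^+ .\end{aligned}\tag{14}$$

Taking $N=n$ shows that, for a constant $C_3\ge1$ independent of $C_0$,

$$U(2t)\le\tfrac14U(t)+C_3\sqrt{e(t)} .\tag{15}$$

Now suppose also that $e(2t)>e(t)/2$. Let $\Lambda\ge1$ be a constant, require $C_0\ge\Lambda^4$, and take $N=\lceil\sqrt{e(t)}/\Lambda\rceil$. At least half of the intervals have $d(J)\le e(t)/N\le\Lambda\sqrt{e(t)}$. If $C_0$ and $n$ are large in terms of $\Lambda$, the bracket in (14) is at least $e(t)/4$ for each of them. Since $U(2t)\ge0$ and $e(t)/N^2\le\Lambda^2\le\sqrt{e(t)}$, we obtain

$$U(t)\ge\big(\Lambda/32-O(1)\big)\sqrt{e(t)},$$

where the $O(1)$ term does not depend on $\Lambda$. Fix $\Lambda$, and then $C_0$, so that

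$$e(2t)>e(t)/2\quad\Longrightarrow\quad U(t)\ge25C_3\sqrt{e(t)} .\tag{16}$$

Let $W(t)=U(t)+25C_3\sqrt{e(t)}$. If $e(2t)\le e(t)/2$, then (15) gives

$$W(2t)\le\tfrac14U(t)+(1+25/\sqrt2)\,C_3\sqrt{e(t)}\le\tfrac34W(t).$$

Otherwise, (15) and (16) give

$$W(2t)\le\tfrac14U(t)+26C_3\sqrt{e(t)}\le\tfrac34W(t).$$

Thus $W$ contracts by $3/4$ at each doubling of time for as long as $e\ge C_0$. During this period $W\ge1$, and initially $W(n^{88})\lesssim n^2$. Since $2\log2/\log(4/3)<5$, there is a day $t_*\le n^{93}$ with $e(t_*)<C_0$.

At most $C_0+1$ plateaus meet $[t_*,T)$. Let $[t_1,t_2)$ be the part of one of them in this range, and suppose that its profile $z$ is not an equilibrium. Choose $i$ and $q$ with $\ell_i(q,z)\le\ell_i(z_i,z)-1$. By (10), $|\sigma(z)-\sigma^*|=O(1)$, so (2) gives $\langle q-z_i,g\rangle\le O(1)$. The gap of $q$ falls by at least 1 on each day of the plateau and remains nonnegative. By (12),

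$$t_2-t_1\le\Gamma_i(q,t_1)\lesssim t_1+|V(t_1)| .$$

Since $V$ changes by $O(1)$ per day on this plateau, the quantity $t+|V(t)|$ grows across it by at most a constant factor. The days outside plateaus add $O(n^{79})$ to that quantity in total. If none of these plateaus were an equilibrium, we would have

$$T\lesssim t_*+|V(t_*)|+n^{79}\lesssim n^{94},$$

which is false for large $n$.

Hence an equilibrium is played on some calm day before $T$. Its routes minimize both the scores and the daily costs, so no driver is ever restless again. This proves the first bound in (1).

Finally, Assumption 2.1 remains true when $n$ is replaced by any integer $n'\ge n$. Applying the first bound for each such $n'$ gives

$$\mathbf E[\tau]\le n^{100}+\sum_{n'\ge n}(n'+1)^{100}\,Ce^{-\sqrt{n'}/C}=n^{100}+O(1).\qquad\square$$
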